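\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ph}{\varphi}
\newcommand{\ep}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\pw}[2]{\lceil #1\rfloor^{#2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{statement}[theorem]{Claim}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\title{On a second-order criterion for smooth orbital stabilization of motions with a non-stabilizable transverse linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

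\begin{document}
\maketitle

\begin{abstract}
This paper studies periodic motions whose transverse linearization has uncontrollable Floquet multipliers on the unit circle and none outside it.
Their number, resonances and Jordan blocks are arbitrary, so the linearization may be unstable under every linear feedback.
We assume quadratic accessibility, which for control-affine systems holds if the Lie brackets containing at most two input fields span the transverse space at one point of the orbit.
We prove that only the multiplier $1$ can then prevent asymptotic orbital stabilization by $C^\infty$ static state feedback.
It does not do so if the second variation on periodic solutions satisfies an explicit lower bound on its index.
When the multiplier $1$ has a single Jordan block of size at most two, and the second variation is not degenerate semidefinite, the criterion is necessary and sufficient: this quadratic form must take both signs.
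Applications include nonholonomic systems of step two and a Dubins car with a lateral force.
\end{abstract}

\section{Introduction and Problem Settings}

Transverse linearization turns orbital stabilization of a periodic motion into a linear periodic control problem \cite{BH,SFG}.
The motion is exponentially stabilizable by smooth feedback exactly when all uncontrollable Floquet multipliers lie inside the unit circle \cite{MMC}.
If one of them lies outside, no $C^1$ feedback makes the motion stable.
Between these cases the linearization decides nothing.

Angelchev-Shiryaev, Aleshin, Shiriaev, Shamanaev and Freidovich \cite{Source} met the intermediate case in a torque-controlled Dubins car.
Along a circle, its transverse linearization is neither stabilizable nor stable: the multiplier $1$ has an uncontrollable Jordan block of size two.
They asked whether smooth feedback can give orbital stability in such a situation.
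For their model they obtained it on the no-slip manifold, with convergence to the circle at the nominal speed.
Their argument uses conservation laws, which keep the uncontrollable coordinates constant.

We consider the question for general systems, and require the uncontrollable coordinates to converge as well.
The main results (Theorems~\ref{Thm:main} and~\ref{Thm:exact}) assume that the input reaches the critical modes through the quadratic terms of the dynamics, and concern motions with no uncontrollable multiplier outside the unit circle.
They show that
\begin{itemize}
\item multipliers other than $1$ never obstruct smooth static stabilization, whatever their resonances and Jordan blocks, and even if the quadratic terms push in one direction only;
\item the multiplier $1$ is an obstruction if an associated quadratic form is definite, and is not one if the associated forms have enough negative directions. For a single Jordan block of size at most two, as in \cite{Source}, one direction of each sign is enough.
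\end{itemize}
The two obstructions that appear here are periodic versions of Brockett's spectral and surjectivity conditions \cite{Brockett}.
Theorem~\ref{Thm:exact} is a converse to them.

The closest earlier results on smooth feedback in critical cases use center manifolds and normal forms \cite{Aeyels,AF,BS,AWC,HKK}.
Their explicit criteria concern a few critical modes, such as a zero eigenvalue, an imaginary pair, a double zero, or the multiplier $-1$.
For equilibria, Coron obtained smooth periodic stabilizers for controllable driftless systems \cite{Coron92} and continuous ones for large classes with drift \cite{Coron95}.
Coron and Rivas \cite{CR} built time-varying stabilizers from the quadratic approximation, but these are not smooth at the target.
Smoothness matters for the difficulty of the problem.
A smooth static feedback produces an input no larger in order than the error, so its quadratic effect cannot be made to outweigh the quadratic drift by raising its amplitude to a fractional power.
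We know of no earlier criterion for such feedback that covers an arbitrary critical spectrum.

The rest of this section fixes the setting.
Section~\ref{Sec:var} introduces the second variation, Section~\ref{Sec:main} states the results, Section~\ref{Sec:ex} gives examples, and Section~\ref{Sec:end} concludes.
The longer proofs are in the Appendix.

\subsection{Transverse dynamics of a periodic motion}

Let $\dot X=f(X,u)$ be a $C^\infty$ control system on an orientable manifold of dimension $n+1$, with inputs in a Euclidean space.
Let $X^*(t)$, $u^*(t)$ be a smooth $T$-periodic solution such that $X^*$ embeds $\R/T\mathbb{Z}$ as a closed curve $\Gamma$.
Near $\Gamma$ choose coordinates $(\ph,\xi)\in(\R/T\mathbb{Z})\times\R^n$ in which $X^*(t)=(t,0)$, and take
\[
v\triangleq\bigl(u-u^*(\ph)\bigr)/\dot\ph
\]
as a new input.
Since $\dot\ph=1$ on the motion, this change is locally invertible and $\ph$ can replace time.
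The \emph{transverse dynamics} is
\begin{equation}\label{eq:F}
\frac{d\xi}{d\ph}=F(\ph,\xi,v)=A(\ph)\xi+B(\ph)v+F^{(2)}(\ph,\xi,v)+O\bigl(|\xi|^3+|v|^3\bigr),
\end{equation}
where $F^{(2)}$ is quadratic in $(\xi,v)$.
If $f$ is affine in $u$, then $F$ is affine in $v$.

\subsection{Problem formulation}

We call $\Gamma$ \emph{$C^r$-stabilizable} if some $C^r$ static feedback $u=U(X)$, defined near $\Gamma$ and satisfying $U(X^*(t))=u^*(t)$, makes $\Gamma$ locally asymptotically orbitally stable.
Equivalently, some $T$-periodic $C^r$ feedback $v(\ph,\xi)$ with $v(\ph,0)=0$ makes the origin asymptotically stable for the return map $\xi(0)\mapsto\xi(T)$ of \eqref{eq:F}.
There are three tasks:
\begin{description}
\item[A:] extract from \eqref{eq:F} the second-order data that act on the uncontrollable modes;
\item[B:] find the obstructions to stabilization contained in these data;
\item[C:] give conditions on the same data under which a $C^\infty$ stabilizer exists, and construct it.
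\end{description}

\section{First and second variations of the transverse dynamics}\label{Sec:var}

Let $\Phi(\ph,\ph_0)$ be the transition matrix of the transverse linearization
\begin{equation}\label{eq:lin}
\tfrac{d}{d\ph}\de\xi=A(\ph)\de\xi+B(\ph)v .
\end{equation}
The row vectors $p$ with $p\,\Phi(0,\ph)B(\ph)=0$ for all $\ph\in\R$ form a space invariant under $p\mapsto p\,\Phi(T,0)$.
The eigenvalues of this map are the \emph{uncontrollable multipliers}.
Take a real basis of the sum of its generalized eigenspaces for multipliers of modulus one, and use it as the rows of a matrix $\pi:\R^n\to Z\triangleq\R^d$.
Then
\[
\pi\,\Phi(T,0)=\La\pi ,
\]
where the spectrum of $\La$ lies on the unit circle.
Let $g$ be the number of Jordan blocks of $\La$ at the eigenvalue $1$, and let $k$ be the largest of their sizes.
A covector $\la\in Z^*$ is \emph{invariant} if $\la\La=\la$.

A solution of \eqref{eq:lin} on $[0,T]$ is determined by $w=(\de\xi(0),v)\in\cW\triangleq\R^n\times L^2$.
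Put $L_0w=\de\xi(0)$ and $L_Tw=\de\xi(T)$, so that $\pi L_T=\La\pi L_0$.
The spaces of \emph{periodic solutions} and of \emph{loops} are
\[
\cP\triangleq\{w:\ L_Tw=L_0w\},\qquad \cL\triangleq\{w:\ L_Tw=L_0w=0\}\subset\cP .
\]
The \emph{second variation} is the continuous $Z$-valued quadratic map
\begin{equation}\label{eq:Q}
Q(w)\triangleq\pi\int_0^T\Phi(T,\ph)\,F^{(2)}\bigl(\ph,\de\xi(\ph),v(\ph)\bigr)\,d\ph .
\end{equation}
We write $Q(w,w')$ for its symmetric bilinear form.
The \emph{index} of a real quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite.

Our standing assumption is a second-order version of the Hautus test, which we call \emph{quadratic accessibility}:
\begin{enumerate}
\item[(QA)] For every complex left eigenvector $\la$ of $\La$, the form $\la Q$ has infinite rank on $\cL$.
\end{enumerate}
It imposes no sign condition, and it can be verified at a single point of the orbit.

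\begin{lemma}\label{Lem:brackets}
Let $F=F_0+\sum_av_aF_a$ and $D=\partial_\ph+F_0$. For $\la\in Z^*$ put $p(\ph)=\la\pi\Phi(T,\ph)$.
\begin{enumerate}
\item If $p(\ph)\,[\operatorname{ad}_D^iF_a,\operatorname{ad}_D^jF_b](\ph,0)\neq0$ for some $\ph,i,j,a,b$ with $0\le\ph\le T$, then $\la Q$ has infinite rank on $\cL$.
In particular, {\rm(QA)} holds if the fields $\operatorname{ad}_D^iF_a$ and their pairwise brackets span $\R^n$ at one point of $\Gamma$.
\item If this happens with $i=j=0$, then $\la Q$ has infinite index on $\cL$.
\end{enumerate}
\end{lemma}

The second statement is the classical Goh condition \cite[Ch.~20]{AS}.
The next lemma, which does not need (QA), gives the obstructions.

\begin{lemma}\label{Lem:obstr}
The motion is not $C^1$-stabilizable if either of the following holds:
\begin{enumerate}
\item an uncontrollable multiplier lies outside the unit circle;
\item for some nonzero invariant covector $\la$, the form $\la Q$ is positive definite on $\cP$.
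\end{enumerate}
\end{lemma}

\section{Main Result}\label{Sec:main}

\begin{theorem}\label{Thm:main}
Let $\Gamma$ satisfy {\rm(QA)} and the following condition, which is void if $g=0$:
\begin{enumerate}
\item[\rm(IN)] For every nonzero invariant covector $\la$, the index of $\la Q$ on $\cP$ is at least
\[
N=\lceil k/2\rceil\quad\hbox{if }g=1,\qquad N=g^2\lceil k/2\rceil+g\quad\hbox{if }g\ge2 .
\]
\end{enumerate}
Then the following statements are equivalent:
\begin{enumerate}
\item $\Gamma$ is $C^\infty$-stabilizable;
\item $\Gamma$ is $C^1$-stabilizable;
\item no uncontrollable multiplier lies outside the unit circle.
\end{enumerate}
\end{theorem}

Nothing is assumed about the terms of order three and higher in \eqref{eq:F}.
If $g=1$ and $k\le2$, then $N=1$, and (IN) says that $\la Q$ takes both signs on $\cP$.
Theorem~\ref{Thm:main} and Lemma~\ref{Lem:obstr} therefore give an exact test.

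\begin{theorem}\label{Thm:exact}
Let $\Gamma$ satisfy {\rm(QA)}.
\begin{enumerate}
\item If $1$ is not an uncontrollable multiplier, then $\Gamma$ is $C^\infty$-stabilizable if and only if no uncontrollable multiplier lies outside the unit circle.
\item Let $g=1$ and $k\le2$, and let $\la\ne0$ be an invariant covector. Exclude the case in which $\la Q$ is semidefinite on $\cP$ with a nontrivial kernel.
Then $\Gamma$ is $C^\infty$-stabilizable if and only if no uncontrollable multiplier lies outside the unit circle and $\la Q$ takes both signs on $\cP$.
\end{enumerate}
Both statements also hold with $C^1$ in place of $C^\infty$.
\end{theorem}

\begin{rem}
The proof assigns the return map on an approximately invariant manifold tangent to the critical modes, in the spirit of immersion and invariance \cite{OYRA}.
Gains that are linear in the critical coordinates cannot move the critical multipliers, but they have two other effects.
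They change the quadratic terms of the return map, and they allow the higher-order gains to assign all of its terms of order three and above.
The main step (Claim~\ref{Cl:quad}) shows that one choice of linear gains achieves the second effect and leaves only harmless quadratic terms.
It uses a lemma of Agrachev and Sarychev on quadratic maps, and a cone argument like Brammer's for positive controls \cite{Brammer}.
That a critical linear part can be completed to an asymptotically stable system goes back to Lyapunov.
The completion used here adapts the homogeneous observer of Andrieu, Praly and Astolfi \cite{APA}.
\end{rem}

For a standard class of nonholonomic systems, both hypotheses hold along every closed motion.

\begin{cor}\label{Cor:nonhol}
Let $\Gamma$ be a periodic motion of $\dot X=\sum_au_aY_a(X)$.
Suppose that the fields $Y_a$ and $[Y_a,Y_b]$ span the tangent space at one point of $\Gamma$.
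Then $\Gamma$ is $C^\infty$-stabilizable if and only if no uncontrollable multiplier lies outside the unit circle.
\end{cor}

A conserved quantity, such as the speed in \cite{Source}, is handled by restriction to its level set.

\begin{cor}\label{Cor:integral}
Let $H$ be a smooth submersion near $\Gamma$ that is constant along all controlled trajectories.
Suppose that the system restricted to the level set through $\Gamma$ satisfies {\rm(QA)} and {\rm(IN)}, and has no uncontrollable multiplier outside the unit circle.
Then a $C^\infty$ static feedback makes $\Gamma$ orbitally stable in the whole state space and asymptotically orbitally stable in that level set.
\end{cor}

For an equilibrium the period is free, and the bound $N$ drops out.

\begin{cor}\label{Cor:equil}
Consider a smooth system $\dot\xi=F_0(\xi)+\sum_av_aF_a(\xi)$ with $F_0(0)=0$ and linearization $(A,B)$.
Let the fields $\operatorname{ad}^i_{F_0}F_a$ and their pairwise brackets span $\R^n$ at $0$.
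Suppose that for every row vector $p\neq0$ with $pA=0$ and $pB=0$, some compactly supported solution of the linearization has $\int pF^{(2)}(\de\xi,v)\,dt<0$.
Then a $C^\infty$ time-periodic feedback with $v(t,0)=0$ makes the origin locally asymptotically stable if and only if no uncontrollable eigenvalue has positive real part.
\end{cor}

\section{Illustrative Examples}\label{Sec:ex}

\subsection{The Dubins car with a lateral force}

Take the model of \cite{Source} with unit mass, inertia, radius and nominal angular velocity, and add a lateral force $h$:
\[
\ddot x=-\bigl[(1+a)\dot\theta+h\bigr]\sin\theta,\qquad
\ddot y=\bigl[(1+a)\dot\theta+h\bigr]\cos\theta,\qquad \ddot\theta=u .
\]
Here $a=\dot x\cos\theta+\dot y\sin\theta-1$ is the speed error.
Put $\Omega=\dot\theta-1$, $\sigma=\dot y\cos\theta-\dot x\sin\theta$ and $c=x+iy+ie^{i\theta}$, and let
\[
h=\alpha\Omega^2+2\beta\Omega a+\gamma a^2,\qquad\alpha\neq0 .
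\]
This force is not meant as a tire model. It is chosen to leave the circular motion and its transverse linearization unchanged.
With $\ph=\theta$, the transverse dynamics is
\[
c'=\frac{(a-\Omega+i\sigma)e^{i\theta}}{1+\Omega},\qquad \Omega'=v,\qquad a'=\sigma,\qquad \sigma'=\frac{h}{1+\Omega}.
\]

\begin{cor}
The circular motion is $C^\infty$-stabilizable, in the full six-dimensional state space, if and only if $\beta^2>\alpha\gamma$.
\end{cor}

\begin{proof}
On $a=\sigma=0$ the linearization reads $(c-i\Omega e^{i\theta},\Omega)'=(-ie^{i\theta},1)v$, which is controllable.
So $Z$ has coordinates $(a,\sigma)$, with $g=1$, $k=2$ and $\la=\sigma$, and $\la Q=\int_0^{2\pi}h\,d\theta$.
On loops this equals $\alpha\int\Omega^2d\theta$, which gives (QA).
Every constant pair $(\Omega,a)$ with $\sigma=0$ gives a periodic solution.
Hence (IN) holds if $h$ is indefinite, and Theorem~\ref{Thm:main} applies.
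If $h$ is semidefinite, then $\alpha\sigma$ is nondecreasing under every input, and cannot tend to zero from a positive value.
\end{proof}

Thus a smooth torque law can remove both the slip and the speed error, although every linear feedback leaves the linearization with unbounded solutions.
For $h=0$, which is the model of \cite{Source}, condition (QA) fails and $\sigma$ is conserved.
Stability is then possible only on $\sigma=0$, the set on which the proof in \cite{Source} works.

\subsection{The role of the hypotheses}

In the following systems $\dot\ph=1$.

\emph{Controllability cannot replace {\rm(QA)}.}
Let $\dot z=i\omega z+|z|^2z+v^5$, with $z\in\mathbb{C}$, $v\in\R$ and $e^{i\omega T}\ne1$.
This system is locally controllable, and $g=0$.
Every $C^1$ feedback gives $\frac{d}{dt}|z|\ge\frac12|z|^3$ near the origin.

\emph{Indefiniteness is not enough for two blocks.}
Let $\dot z_1=z_1z_2+v_1^2$ and $\dot z_2=z_1^2-z_2^2+v_2^2$.
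Then (QA) holds, and $\la Q$ takes both signs on $\cP$ for every $\la\ne0$.
Yet the open positive quadrant is invariant under all inputs, and $z_1$ increases there.

\emph{Quadratic terms do not decide the excluded case.}
The systems $\dot z=v^2-z^3$ and $\dot z=v^2+z^3$ have the same degenerate semidefinite second variation.
Only the first is stabilizable.

\section{Concluding Remarks}\label{Sec:end}

Under quadratic accessibility, Jordan blocks on the unit circle do not by themselves prevent asymptotic orbital stabilization by smooth static feedback.
Only the multiplier $1$ needs a further test, and that test is a sign or index computation for a periodic linear-quadratic problem.

The results are local.
When $d>0$ the stability is not exponential, because the closed loop keeps the critical multipliers.
The controller cancels finitely many Taylor coefficients, so it depends on an accurate model.
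The criterion is exact in the cases listed in Theorem~\ref{Thm:exact}.
For a longer block at $1$, or for several blocks, a gap remains between Lemma~\ref{Lem:obstr} and (IN), and we do not claim that $N$ is optimal.

\appendix

\section{Proof of Lemma~\ref{Lem:brackets}}

\begin{proof}
Let $G_a^t$ be the pull-back of $F_a(t,\cdot)$ by the flow of $F_0$ from $0$ to $t$, and put
\[
\kappa_{ab}(t,s)=p(0)[G_a^t,G_b^s](0)=-\kappa_{ba}(s,t).
\]
By the formula for the Hessian of the endpoint map \cite[Ch.~20]{AS}, the form $\la Q$ agrees on $\cL$, up to a nonzero constant factor, with
\[
I(v)=\int_0^T\!\!\int_0^T\operatorname{sgn}(t-s)\,v(t)^\top\kappa(t,s)\,v(s)\,ds\,dt .
\]
The inputs of loops have finite codimension in $L^2$, so it suffices to treat $I$ on $L^2$.

The symmetric operator of $I$ maps smooth functions to smooth functions.
If it has finite rank, its range is therefore spanned by smooth functions, and its kernel $\operatorname{sgn}(t-s)\kappa(t,s)$ agrees almost everywhere with a smooth function.
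This forces all derivatives of $\kappa$ to vanish on the diagonal.
Since
\[
\partial_t^i\partial_s^j\kappa_{ab}(\ph,\ph)=p(\ph)[\operatorname{ad}_D^iF_a,\operatorname{ad}_D^jF_b](\ph,0),
\]
the rank assertion follows.
Differentiating $p(\ph)B(\ph)\equiv0$ shows that $p$ annihilates all $\operatorname{ad}_D^iF_a$ along $\Gamma$.
So the spanning condition gives infinite rank for every real $\la\neq0$, and hence (QA).

For statement 2, choose an interval on which $\kappa_{ab}(t,t)\neq0$.
For smooth $\chi$ supported there, let $v_a=\sqrt\omega\,\chi\cos\omega t$ and $v_b=\pm\sqrt\omega\,\chi\sin\omega t$, with the other inputs zero.
Integration by parts gives $I(v)\to\mp2\int\chi^2\kappa_{ab}(t,t)\,dt$ as $\omega\to\infty$.
The convergence is uniform on bounded subsets of any finite-dimensional space of such $\chi$.
With the appropriate sign, the index is therefore infinite.
\end{proof}

\section{Proof of Lemma~\ref{Lem:obstr}}

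\begin{proof}
Let $G$ be the return map of a $C^1$ feedback.
Every uncontrollable multiplier is an eigenvalue of $DG(0)$, which proves the first case.

In the second case, let $w_\xi\in\cW$ be the solution of the linearized closed loop that starts at $\xi$.
Variation of constants in \eqref{eq:F} gives
\begin{equation}\label{eq:drift}
\la\pi\bigl(G(\xi)-\xi\bigr)=\la Q(w_\xi)+o(|\xi|^2).
\end{equation}
Suppose that the origin is asymptotically stable.
An asymptotically stable fixed point has fixed point index $1$ \cite{KZ}.
Choose $b$ with $\la\pi b=1$.
For small $\ep>0$ there is then $\xi_\ep\neq0$ with $G(\xi_\ep)-\xi_\ep=-\ep b$, and $\xi_\ep\to0$ as $\ep\to0$.
By \eqref{eq:drift}, $\ep=O(|\xi_\ep|^2)$.
So any limit point $\hat\xi$ of $\xi_\ep/|\xi_\ep|$ is fixed by $DG(0)$, and $w_{\hat\xi}\in\cP\setminus\{0\}$.
Dividing \eqref{eq:drift} by $|\xi_\ep|^2$ gives $\la Q(w_{\hat\xi})\le0$, a contradiction.
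\end{proof}

\section{Proof of Theorem~\ref{Thm:main} and related claims}

By Lemma~\ref{Lem:obstr}, it remains to prove that statement 3 implies statement 1.
Assume (QA), (IN) and statement 3.

From now on, inputs in $\cW$, $\cP$ and $\cL$ are smooth and compactly supported in $(0,T)$.
This changes no rank or index, because a dense subspace meets a closed subspace of finite codimension in a dense subset of the latter.
A polynomial map into $\cW$ is understood to have finite-dimensional range.

The covectors $\la\in Z^*$ for which $\la Q$ has finite rank on $\cL$ form a subspace.
Let $E\subset Z$ be its annihilator.
By the Hautus test, (QA) says that the pair $(\La,E)$ is controllable.

Split $Z=Z_1\oplus Z'$ and write $z=(x,\zeta)$, where $Z_1$ is the generalized eigenspace of $\La$ at $1$ and $Z'$ is its invariant complement.
Choose real Jordan coordinates in which each block of $\La$ acts by
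\begin{equation}\label{eq:block}
\eta_i\mapsto S(\eta_i+\eta_{i+1}),\qquad i=1,\dots,l,\qquad \eta_{l+1}=0 .
\end{equation}
Here either $\eta_i\in\R$ and $S=\pm1$, or $\eta_i\in\R^2$ and $S$ is a rotation.
We call $i$ the \emph{level} of the coordinate and of its basis vector.

For a homogeneous polynomial map $h:Z\to Z$ put $\sH h=\La h-h\circ\La$.
We write $q\sim q'$ if $q-q'$ lies in the range of $\sH$.

A smooth map $G$ fixing $0$ is \emph{stable of order $s$} if there is a Lipschitz function $V\ge0$ with $V(0)=0$ and
\[
V(G(z))\le V(z)-|z|^s
\]
near $0$.
Then $V(z)\ge|z|^s$, and the origin is asymptotically stable.
The property persists if $s$ is increased, or if $O(|z|^{s+1})$ is added to $G$.

We use four claims, proved in the next section.

\begin{statement}\label{Cl:lin}
Let $Y=\ker\pi$.
\begin{enumerate}
\item There is a smooth gain $K(\ph)$, compactly supported in $(0,T)$, such that the fundamental matrix $\Phi_K$ of $A+BK$ has $\Phi_K(T)Y=Y$, with the spectrum of $\Phi_K(T)|_Y$ inside the unit circle.
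For $y\in Y$ we put $\iota y=(y,K\Phi_Ky)\in\cW$.
\item Let $R:Z\to\R^n$ and $h:Z\to Z$ be homogeneous of degree $j\ge0$, with $\pi R=\sH h$.
Then some $\de:Z\to\cW$, homogeneous of degree $j$, satisfies $L_T\de-L_0\de\circ\La=R$ and $\pi L_0\de=h$.
\item Every homogeneous $q:Z\to Z$ satisfies $q\sim q'$ for some $E$-valued $q'$ of the same degree. If $q$ is bilinear in $(x,\zeta)$, so is $q'$.
\end{enumerate}
\end{statement}

\begin{statement}\label{Cl:quad}
There is a linear map $w:Z\to\cW$ with the following properties:
\begin{enumerate}
\item $L_Tw=L_0w\La$, and $M\triangleq\pi L_0w$ is invertible.
\item $Q(wz)\sim M\tau_2(z)$, where $\tau_2(x,\zeta)=\bigl(q_1(x)+q_2(\zeta),\,0\bigr)$, the maps $q_1,q_2$ are quadratic, and $q_1$ depends only on coordinates of level greater than $\lceil k/2\rceil$.
\item Every linear map $Z\to E$ has the form $z\mapsto Q(wz,t)$ with $t\in\cL$.
\end{enumerate}
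\end{statement}

\begin{statement}\label{Cl:cascade}
Let $G_1$ be stable of order $s\ge1$.
Suppose that a smooth map $(a,b)\mapsto(a^+,b^+)$ fixing $0$ satisfies, near $0$,
\[
a^+=G_1(a)+O\bigl(|b|(|a|+|b|)\bigr),\qquad V_2(b^+)\le V_2(b)-|b|^s,
\]
where $V_2\ge0$ is Lipschitz and $V_2(0)=0$.
Then it is stable of order $s(s^2+1)$.
\end{statement}

\begin{statement}\label{Cl:target}
For $\tau_2$ as in Claim~\ref{Cl:quad}, some polynomial map $\tau(z)=\La z+\tau_2(z)+O(|z|^3)$ is stable of finite order.
\end{statement}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
Take $w$ and $\tau$ from the claims.
Let $\tau$ be stable of integer order $s$, and put $J=s(s^2+1)+1$.
Let $P(\xi(0),v)=\xi(T)$ be the endpoint map of \eqref{eq:F}.
It is smooth near $0$ on each finite-dimensional subspace of $\cW$.
Its linear term is $L_T$, and its quadratic term $\hat Q$ satisfies $\pi\hat Q=Q$.

\medskip\noindent{\bf Step 1.}
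We construct a polynomial map $W:Z\to\cW$ with linear part $w$ such that
\begin{equation}\label{eq:inv}
P(W(z))-L_0W(\tau(z))=O(|z|^J).
\end{equation}
For $W=w$ the left-hand side has no linear term.
Its quadratic term projects under $\pi$ to $Q(wz)-M\tau_2(z)\sim0$.
By Claim~\ref{Cl:lin}(2), it is removed by adding a quadratic term to $W$.

Suppose that the lowest remaining term $R_j$ has degree $j\ge3$.
Add $t(z)+\de(z)$ to $W$, where $t:Z\to\cL$ has degree $j-1$ and $\de:Z\to\cW$ has degree $j$.
Since $L_Tt=L_0t=0$ and $2(j-1)>j$, no term of lower degree appears, and $R_j$ becomes
\[
R_j+2\hat Q\bigl(wz,t(z)\bigr)+L_T\de-L_0\de\circ\La .
\]
By Claim~\ref{Cl:quad}(3), $Q(wz,t(z))$ can be any $E$-valued homogeneous polynomial of degree $j$.
By Claim~\ref{Cl:lin}(3), we can therefore arrange that $\pi R_j+2Q(wz,t(z))\sim0$.
Claim~\ref{Cl:lin}(2) then gives a $\de$ that cancels the whole term.
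Finitely many such corrections yield \eqref{eq:inv}.

\medskip\noindent{\bf Step 2.}
For small $(z,y)\in Z\times Y$, let $\Psi_\ph(z,y)$ be the solution of \eqref{eq:F} whose initial state and input are given by $W(z)+\iota y$.
Denote this input by $\hat v(\ph,z,y)$.

The differential $D\Psi_\ph(0)$ is invertible for every $\ph\in[0,T]$.
Indeed, suppose that it annihilates $(z,y)$.
Applying $\pi\Phi(0,\ph)$ gives $Mz=0$, so $z=0$.
Then $\Phi_K(\ph)y=0$, so $y=0$.

By compactness of $[0,T]$, the feedback
\[
v(\ph,\xi)\triangleq\hat v\bigl(\ph,\Psi_\ph^{-1}(\xi)\bigr)
\]
is defined and smooth for $\xi$ in a fixed neighborhood of $0$.
It vanishes for $\xi=0$, and for $\ph$ near $0$ and $T$.
So it extends to a smooth $T$-periodic feedback.
By uniqueness, its closed-loop solutions on $[0,T]$ are the curves $\Psi_\ph(z,y)$.

\medskip\noindent{\bf Step 3.}
On the section $\ph=0$ use the coordinates $(z,y)$ given by $\xi=L_0W(z)+y$.
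Put $\rho=|y|(|z|+|y|)$.
By \eqref{eq:inv},
\[
P(W(z)+\iota y)=L_0W(\tau(z))+\Phi_K(T)y+O(\rho+|z|^J).
\]
Hence the return map is $G=G_0+O(|z|^J)$, where
\[
G_0(z,y)\triangleq G(z,y)-G(z,0)+(\tau(z),0)=\bigl(\tau(z),\Phi_K(T)y\bigr)+O(\rho).
\]
Apply Claim~\ref{Cl:cascade}, taking for $V_2$ a large multiple of a norm on $Y$ that $\Phi_K(T)$ contracts.
It shows that $G_0$ is stable of order $J-1$, and therefore so is $G$.
\end{proof}

\section{Proof of Technical Claims}

\subsection{Proof of Claim~\ref{Cl:lin}}

\begin{proof}
1. We use the standard Gramian feedback \cite{Cheng}. Put
\[
\Sigma(\ph)=\int_\ph^{\ph+nT}e^{-2(t-\ph)}\Phi(\ph,t)B(t)B(t)^\top\Phi(\ph,t)^\top dt .
\]
By the Cayley--Hamilton theorem, the range of $\Sigma(\ph)$ is the controllable subspace at $\ph$.
These subspaces have constant dimension, contain the range of $B(\ph)$, and are preserved under every linear feedback.
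So the pseudoinverse $\Sigma^\dagger$ is smooth and periodic.
For $K=-B^\top\Sigma^\dagger$, differentiation gives
\[
\Sigma'-(A+BK)\Sigma-\Sigma(A+BK)^\top\ge2\Sigma .
\]
Thus $\xi^\top\Sigma^\dagger\xi$ decays exponentially on the controllable subspace.
The multipliers there stay inside the unit circle if $K$ is cut off on short enough intervals around $0$ and $T$.
The remaining eigenvalues of $\Phi_K(T)|_Y$ are the noncritical uncontrollable multipliers, which lie inside the circle by assumption.

2. Choose any homogeneous $\de_0$ with $\pi L_0\de_0=h$.
Then $R-L_T\de_0+L_0\de_0\circ\La$ takes values in $Y$.
On homogeneous polynomials, composition with $\La$ has all its eigenvalues on the unit circle.
So $y\mapsto\Phi_K(T)y-y\circ\La$ is invertible on $Y$-valued ones.
Take $\de=\de_0+\iota y$ with the appropriate $y$.

3. Since $(\La,E)$ is controllable, there is a linear $C:Z\to E$ with $\La+C$ nilpotent.
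The operator $h\mapsto(\La+C)h-h\circ\La$ is then invertible, and it preserves the degrees in $x$ and in $\zeta$.
Hence $q=\sH h+Ch$ for some $h$, and we take $q'=Ch$.
\end{proof}

\subsection{Proof of Claim~\ref{Cl:quad}}

A zero of a map is \emph{regular} if the differential is onto there.
We use the following lemma of Agrachev and Sarychev \cite[Ch.~20]{AS}:
\begin{quote}
A homogeneous quadratic map $\Theta$ from a finite-dimensional space to $\R^r$ has a regular zero if $\psi\Theta$ has index at least $r$ for every covector $\psi\neq0$.
\end{quote}
By compactness of the unit sphere of covectors, it also holds on infinite-dimensional spaces.
Under the same hypothesis, every map $\Theta+\ell+c$, with $\ell$ linear and $c$ constant, has a regular zero.
Indeed, $\Theta+\ep\ell+\ep^2c$ has one for small $\ep>0$ by the implicit function theorem, and we divide it by $\ep$.
We refer to this consequence as (RZ).

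\begin{proof}
\noindent{\bf Step 1: the multiplier $1$.}
This step is omitted if $g=0$.
Let $q:Z_1\to Z_1$ be quadratic, with components $q_{b,i}$ in the block $b$ of size $k_b$.
Write $\Delta h=h\circ\La-h$, so that $(\sH h)_{b,i}=h_{b,i+1}-\Delta h_{b,i}$.
Take $h_{b,1}=0$ and $h_{b,i+1}=q_{b,i}+\Delta h_{b,i}$ for $i<k_b$.
Then $q-\sH h$ vanishes except in the last component of each block, where it equals
\[
\tilde q_b=\sum_{i=1}^{k_b}\Delta^{k_b-i}q_{b,i}.
\]
Apply this to the $Z_1$-component of $Q(wx)$.
Expanding the powers of $\Delta$, the bilinear form of $\tilde q=(\tilde q_b)$ becomes
\[
\tilde q(x,x')=\sum_{r}C_r\,Q(w\La^rx,w\La^rx')\in\R^g ,
\]
with constant matrices $C_r$.
The rows of $C_*=\sum_rC_r$ are the last coordinates of the blocks, and they form a basis of the invariant covectors.

Order the basis $e_1,e_2,\dots$ of $Z_1$ by increasing level.
Then $(\La-I)e_\beta$ is zero or an earlier basis vector.
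Let $e_1,\dots,e_m$ be the vectors of level at most $\lceil k/2\rceil$, so that $m\le g\lceil k/2\rceil$.
We solve
\begin{equation}\label{eq:light}
\tilde q(e_\alpha,e_\beta)=0\qquad\hbox{for all }\alpha\le\min(\beta,m)
\end{equation}
by choosing $we_1,we_2,\dots$ in turn, subject to
\begin{equation}\label{eq:chain}
(L_T-L_0)\,we_\beta=L_0\,w(\La-I)e_\beta .
\end{equation}
Equations \eqref{eq:chain} express $L_Tw=L_0w\La$ on $Z_1$.
They are solvable by Claim~\ref{Cl:lin}(2) in degree zero, as follows.
\begin{itemize}
\item If $g\ge2$, we also require $\pi L_0we_\beta=e_\beta$.
The admissible values of $we_\beta$ form an affine space over $\cP'=\cP\cap\ker\pi L_0$, which has codimension $g$ in $\cP$.
\item If $g=1$, we add no requirement.
By induction, $\pi L_0we_\beta$ lies in the span of $e_1,\dots,e_\beta$, and its $e_\beta$-coefficient $c$ does not depend on $\beta$.
For $\beta<k$ this vector is in the range of $\La-I$, so the next equation is solvable.
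The admissible values form an affine space over $\cP'=\cP$.
\end{itemize}
For $p\in\cP'$ put $f_\alpha(p)=\sum_rC_rQ(w\La^re_\alpha,p)$.
This map depends only on $we_1,\dots,we_\alpha$.
Adding $p$ to $we_\beta$ changes
\[
\tilde q(e_\alpha,e_\beta)\ \hbox{ by }\ f_\alpha(p)\quad(\alpha<\beta),\qquad\qquad
\tilde q(e_\beta,e_\beta)\ \hbox{ by }\ 2f_\beta(p)+C_*Q(p).
\]
Assume inductively that the maps $f_\alpha$ with $\alpha\le\min(\beta-1,m)$ are jointly onto on $\cP'$.
Then the equations \eqref{eq:light} with $\alpha<\beta$ can be solved.
If $\beta\le m$, one equation remains, and we can still move in the common kernel of these maps.
The codimension of that kernel in $\cP$ is at most $m-1$ if $g=1$, and at most $gm$ if $g\ge2$.
By (IN), $\la Q$ has index at least $g$ on it for every invariant $\la\ne0$.
So (RZ) solves $\tilde q(e_\beta,e_\beta)=0$ at a point where $f_\beta$ is onto on the kernel.
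This continues the induction.

For $g=1$ we must also ensure $c\neq0$ when choosing $we_1$.
Here $c$ is a nonzero linear functional of $we_1\in\cP$.
Choose two points of $\cP$ with $c>0$ at which $\la Q$ has opposite signs.
The segment between them contains a simple zero of $\la Q$, and we take it as $we_1$.

Call the resulting map $w^0$. In both cases $\pi L_0w^0$ is an automorphism of $Z_1$.
Moreover, $w^0$ is a regular solution of \eqref{eq:light} in the linear space of maps satisfying \eqref{eq:chain}.
Indeed, for each $\beta$ and $p\in\cP'$, this space contains a map that vanishes on the earlier basis vectors and sends $e_\beta$ to $p$.
On such maps the differential is block triangular, with diagonal blocks that are onto.

Let $w':Z'\to\cW$ be linear with $L_Tw'=L_0w'\La$ and $\pi L_0w'=I$; it exists by Claim~\ref{Cl:lin}(2) in degree one.
Choose a finite-dimensional space $\cV\subset\cW$ that contains the ranges of $w^0$ and $w'$, and such that $w^0$ is already a regular solution among $\cV$-valued maps.

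\medskip\noindent{\bf Step 2: auxiliary loops.}
Call two vectors orthogonal if $Q$ pairs them to zero.
Choose a subspace $\cL_0\subset\cL$ of finite codimension that is orthogonal to $\cV$ and has $Q(\cL_0,\cL_0)\subset E$.
This is possible by the definition of $E$.
If $\la$ does not vanish on $E$, then $\la Q$ is nonzero on every subspace of finite codimension in $\cL_0$.

Every such subspace contains a vector $r$ and a finite-dimensional space $\mathcal T$ with $Q(r,\mathcal T)=E$.
To see this, start with $r=0$ and $\mathcal T=0$.
If $Q(r,\mathcal T)\neq E$, take $\la$ vanishing on $Q(r,\mathcal T)$ but not on $E$.
Take $r'$ in the subspace, orthogonal to $r$ and $\mathcal T$, with $\la Q(r')\neq0$.
Replacing $(r,\mathcal T)$ by $(r+r',\mathcal T+\R r')$ strictly enlarges $Q(r,\mathcal T)$.

We can thus choose one such pair $(r_i,\mathcal T_i)$ for each basis vector $e_i$ of $Z$, with different pairs orthogonal to each other.
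Let $\cL_1\subset\cL_0$ be the subspace orthogonal to all the pairs. It has finite codimension.

On $Z_1$ put
\[
we_i=w^\ep e_i+\ep r_i ,
\]
where $w^\ep$ is $\cV$-valued and satisfies \eqref{eq:chain}.
Adding loops affects neither \eqref{eq:chain} nor $\pi L_0w$.
It changes $\tilde q$ by $\ep^2$ times a fixed form.
By regularity, for small $\ep>0$ there is $w^\ep$ near $w^0$ for which \eqref{eq:light} holds and $\pi L_0w^\ep$ is invertible on $Z_1$.
Fix such an $\ep$.

On $Z'$ put
\[
we_j=w'e_j+r_j+t_j+\sigma e_j ,
\]
where $t_j\in\sum_{e_i\in Z_1}\mathcal T_i$ and the linear map $\sigma:Z'\to\cL_1$ are still free.
Property 1 holds for every choice.

So does property 3.
For $e_j\in Z'$ and $t\in\mathcal T_j$, the map $Q(w\,\cdot,t)$ takes an arbitrary value in $E$ on $e_j$ and vanishes on the other basis vectors.
For $e_i\in Z_1$ and $t\in\mathcal T_i$, it takes an arbitrary value in $E$ on $e_i$, vanishes on the other basis vectors of $Z_1$, and is $E$-valued on $Z'$.
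Such maps span all linear maps $Z\to E$.

The mixed coefficients of $Q(wz)$ are
\[
Q(we_i,we_j)=Q(w^\ep e_i,w'e_j)+\ep Q(r_i,t_j),\qquad e_i\in Z_1,\quad e_j\in Z' .
\]
The last terms can be prescribed arbitrarily in $E$.
By Claim~\ref{Cl:lin}(3), we choose the $t_j$ so that the mixed part of $Q(wz)$ is $\sim0$.

\medskip\noindent{\bf Step 3: the other multipliers.}
By orthogonality, $Q(w\zeta)$ is the sum of $Q(\sigma\zeta)$ and a term independent of $\sigma$.
Let $\Theta(\sigma)$ be the class of the $Z'$-component of $Q(\sigma\zeta)$ in the space of quadratic maps $Z'\to Z'$ modulo the range of $\sH$.
We show that $\psi\Theta$ has infinite index for every nonzero covector $\psi$ on this quotient.

For $a\in Z'^*$, define $\la_a\in Z'^*$ by $\la_a(e)=\psi\bigl(\zeta\mapsto(a\zeta)^2e\bigr)$, and extend it by zero on $Z_1$.
The maps $(a\zeta)^2e$ span all quadratic maps, so some $\la_a$ is nonzero.
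Since $\psi$ annihilates the range of $\sH$, we have $\la_{a\La}=\la_a\La$.
For $\sigma\zeta=(a\zeta)t$ with $t\in\cL_1$, we have $\psi\Theta(\sigma)=\la_aQ(t)$.

Suppose that $\psi\Theta$ has finite index $\nu$.
Then every $\la_aQ$ has index at most $\nu$ on $\cL_1$.
Let $\mathcal C\ne\{0\}$ be the closed convex cone generated by the $\la_a$; it satisfies $\mathcal C\La=\mathcal C$.
The index is subadditive and lower semicontinuous.
By Carath\'eodory's theorem, $\la Q$ therefore has index at most $d\nu$ on $\cL_1$ for every $\la\in\mathcal C$.
There are two cases.
\begin{itemize}
\item If $\mathcal C$ contains no line, Brouwer's theorem on a compact base of $\mathcal C$ gives a left eigenvector of $\La|_{Z'}$ with a positive eigenvalue.
This eigenvalue must be $1$, contrary to the definition of $Z'$.
\item Otherwise $\mathcal C\cap(-\mathcal C)$ is a nonzero invariant subspace.
For each of its elements, both $\la Q$ and $-\la Q$ have finite index, so $\la Q$ has finite rank on $\cL$.
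Its complexification contains a left eigenvector, contrary to (QA).
\end{itemize}
So the index is infinite.
By (RZ), we can choose $\sigma$ so that the $Z'$-component of $Q(w\zeta)$ is $\sim0$.

The $Z'$-component of $Q(wx)$ is $\sim0$ automatically.
Indeed, on quadratic maps $Z_1\to Z'$ the operator $\sH$ has the eigenvalues $\mu-1\neq0$, where $\mu$ runs over the spectrum of $\La|_{Z'}$.

Modulo the range of $\sH$, only two parts of $Q(wz)$ remain, both with values in $Z_1$.
One depends only on $\zeta$.
The other is $\tilde q$, which by \eqref{eq:light} depends only on coordinates of level greater than $\lceil k/2\rceil$.
Since $M$ preserves $Z_1$, multiplying their sum by $M^{-1}$ gives $\tau_2$ as in property 2.
\end{proof}

\subsection{Proof of Claim~\ref{Cl:cascade}}

\begin{proof}
Let $V_1$ be the function associated with $G_1$.
Put $m=s^2+1$, $V=V_1(a)^m+V_2(b)$ and $\rho=|a|+|b|$, and let $\rho$ be small.

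If $|b|\le|a|^s$, then $V_1(a^+)\le V_1(a)-\frac12|a|^s$.
So $V$ decreases by at least $(\frac12|a|^s)^m\ge c\rho^{sm}$.

If $|b|\ge|a|^s$, then $\rho\le2|b|^{1/s}$ and $V_1(a^+)^m\le C\rho^m\le\frac12|b|^s$.
So $V$ decreases by at least $\frac12|b|^s\ge c\rho^{s^2}$.

In both cases a fixed multiple of $V$ has the required property.
\end{proof}

\subsection{Proof of Claim~\ref{Cl:target}}

\begin{proof}
Consider one block \eqref{eq:block}, and give $\eta_i$ the weight $r_i=2i-1$.
Fix $p>4d$, and write $\pw{\eta}{\alpha}=|\eta|^{\alpha-1}\eta$.
We show, by downward induction on $j$, that for suitable constants $\gamma_i$ the system
\begin{equation}\label{eq:obs}
\dot\eta_i=\eta_{i+1}-\gamma_i\pw{\eta_j}{r_{i+1}/r_j},\qquad i=j,\dots,l,
\end{equation}
has a positive definite $C^1$ function $V_j$ with negative definite derivative.
The function will be weighted homogeneous of degree $p$, and invariant when the same orthogonal map acts on all $\eta_i$.
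The recursion is a vector version of the one in \cite{APA}.

For $j=l$ take $\gamma_l=1$ and $V_l=|\eta_l|^{p/r_l}$.
Given the system for $j+1$, let $\kappa>0$ and put
\[
\beta=r_{j+1}/r_j,\qquad q=p/r_j,\qquad a=\kappa\eta_j,\qquad b=\pw{\eta_{j+1}}{1/\beta}.
\]
Replace $\eta_{j+1}$ by $\pw{a}{\beta}$ in its nonlinear terms, and add the equation $\dot\eta_j=\eta_{j+1}-\pw{a}{\beta}$.
The result has the form \eqref{eq:obs}.
Let
\[
V_j=V_{j+1}+\tfrac1q|a|^q-\bigl\langle a,\pw{b}{q-1}\bigr\rangle+\bigl(1-\tfrac1q\bigr)|b|^q .
\]
The added expression is $C^1$ in $(a,\eta_{j+1})$, because $p>r_j+r_{j+1}$.
By Young's inequality it is nonnegative and vanishes only for $a=b$.
We have
\[
\dot V_j=-\kappa\bigl\langle\pw{a}{q-1}-\pw{b}{q-1},\ \pw{a}{\beta}-\pw{b}{\beta}\bigr\rangle+\Xi(a,\eta_{j+1},\dots,\eta_l),
\]
where $\Xi$ is continuous and does not depend on $\kappa$.
Expanding the inner product shows that it is positive for $a\ne b$.
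At a nonzero point with $a=b$, the function $\Xi$ equals the derivative of $V_{j+1}$ along the previous system, and so is negative.
Both terms are homogeneous of degree $p+2$.
By compactness of the weighted unit sphere, $\dot V_j$ is negative definite for large $\kappa$.

For $j=1$ the right-hand side of \eqref{eq:obs} is the polynomial field $X_i(\eta)=\eta_{i+1}-\gamma_i|\eta_1|^{2i}\eta_1$.
Define $\tau$ by $\eta_i\mapsto S(\eta_i+X_i(\eta))$ on each block, and then add $\tau_2$.
Thus $\tau=\La+\tau_2+O(|z|^3)$, and
\[
\tau(x,\zeta)=\bigl(\tau^{(1)}(x)+q_2(\zeta),\ \tau'(\zeta)\bigr),
\]
where $\tau^{(1)}$ includes $q_1$.

Every monomial of $q_1$ has weight at least $2(2\lceil k/2\rceil+1)\ge2k+2$, while the coordinates of $Z_1$ have weight at most $2k-1$.
Let $\de_\rho$ be the weighted dilation, and write $x=\de_\rho\hat x$ with $\hat x$ on the weighted unit sphere.
Then
\[
\tau^{(1)}(x)=\de_\rho\bigl(\hat x+\rho^2X(\hat x)+O(\rho^3)\bigr).
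\]
Let $V$ be the sum of the functions $V_1$ over the blocks of $Z_1$.
For small $\rho$,
\[
V(\tau^{(1)}(x))-V(x)=\rho^{p+2}\bigl(DV(\hat x)X(\hat x)+o(1)\bigr)\le-c|x|^{p+2}.
\]
So $\tau^{(1)}$ is stable of order $p+2$.
The same computation applies to $\tau'$, because each $V_1$ is invariant under $S$.
Claim~\ref{Cl:cascade} completes the proof.
\end{proof}

\section{Proof of Corollaries~\ref{Cor:nonhol}--\ref{Cor:equil}}

\begin{proof}[Proof of Corollary~\ref{Cor:nonhol}]
Here $D$ is the field $\sum_au_a^*(\ph)Y_a$, normalized so that $d\ph(D)=1$, and $F_a=Y_a-d\ph(Y_a)D$.
So $D$ and the $F_a$ generate the same module as the $Y_a$.
For $\la\neq0$, extend $p(\ph)$ by zero on the tangent to $\Gamma$.
Along $\Gamma$ it annihilates $D$, $F_a$ and $[D,F_a]$.
At the given point it therefore cannot annihilate all $[F_a,F_b]$.
By Lemma~\ref{Lem:brackets}, $\la Q$ has infinite index on $\cL\subset\cP$ for every $\la\ne0$.
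This gives (QA) and (IN).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:integral}]
Take $c=H-H|_\Gamma$ as part of the transverse coordinates $(\bar\xi,c)$.
Extend the feedback of Theorem~\ref{Thm:main} so that it does not depend on $c$.
The return map preserves $c$, and on $c=0$ it is stable of some order $s$.
Hence $V(\bar\xi^+)\le V(\bar\xi)-|\bar\xi|^s+C|c|$.
Each small sublevel set of $V$ is therefore forward invariant for all sufficiently small $|c|$, which proves stability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:equil}]
Necessity follows from Lemma~\ref{Lem:obstr}.
For sufficiency, adjoin $\dot\ph=1$ with a period $T$ such that $e^{\mu T}\ne1$ for all nonzero uncontrollable eigenvalues $\mu$.
Lemma~\ref{Lem:brackets} gives (QA).
The invariant covectors correspond to the rows $p$ with $pA=0$ and $pB=0$, and $N$ is the same for all such $T$.
By compactness, finitely many compactly supported solutions suffice to make $\int pF^{(2)}dt$ negative for every unit $p$.
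For large $T$, each of them has $N$ translates with disjoint supports in $(0,T)$.
These translates are loops and are mutually orthogonal, so (IN) holds.
\end{proof}

\end{document}
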